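# Aggregation of Multivariate Gaussian Networks

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

We consider a Gaussian graphical model with a random vector at each node, and ask how much of it remains when only the total of each vector is observed. We show that, on every graph of bounded degree, the number of parameters surviving aggregation is given up to polylogarithmic factors by the minimum of a quadratic cut cost over partitions of the nodes. We show that the same cost determines, to the same accuracy, how many attributes per node allow the graph to reproduce every covariance matrix of the totals exactly. For planar graphs this number is essentially the reciprocal of the Cheeger constant. For other graphs it can be polynomially larger than both parameter counting and cross-covariance ranks suggest.

## 2 Introduction

Networks in which each node carries several measurements are often also studied through one summary per node. Kolar et al. [15] and Du & Ghosal [10] proposed estimators of the conditional independence graph of Gaussian vectors. Du & Ghosal fitted a network of 20 US industries to GDP figures from 8 regions and found 47 edges, whereas a univariate fit to the national figures gave 95 edges. The two analyses are linked, since the national figure is the sum of the regional ones. This raises a question which, to our knowledge, has not been asked. *How many of the parameters of a multivariate network can be seen in the node totals, and how many attributes are needed before the network imposes no restriction on the totals?*

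The totals follow a model with hidden variables. The effective number of parameters of such a model is the generic rank of a Jacobian (Geiger et al. [12]). This rank can be computed case by case, but structural formulas are available only in special situations, such as factor analysis (Drton et al. [9]), certain sparse factor models (Drton et al. [8]) and circular planar electrical networks (Curtis et al. [7]). For a general graph, the known tools are the count of parameters and the rank constraints characterized by Sullivant et al. [20]. Related rank structures were studied by Chandrasekaran et al. [5]. We shall see that the parameter count and the cut ranks can both miss the right answer by a power of the number of nodes. We give a formula which is correct up to logarithmic factors on all graphs of bounded degree.

Our lower bounds use families of connected subgraphs which touch each other and load no node heavily. These are the brambles behind the fractional Hadwiger number (Fox [11]). Grohe & Marx [13] and Hatzel et al. [14] constructed them with order about the square root of the treewidth. That is optimal for expanders but polynomially too small for lattices. We need a construction which is nearly optimal for each individual graph, and obtain one by running a random genealogy on a hierarchical decomposition of the type introduced by Räcke [18].

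Section 3 defines the model and the partition cost, and Section 4 states the theorems. Examples are given in Section 5, and Section 6 returns to the GDP setting. Section 7 and the appendices contain the proofs.

## 3 Model description

### 3.1 The aggregated model

Let $G=(V,E)$ be a connected graph with $p\ge2$ nodes and maximum degree $\Delta$, and put $\ell=\log_2p$. Node $i$ carries a vector $Y_i\in\mathbb R^{K_i}$, $K_i\ge1$. The joint law is centered normal with a positive definite precision matrix $\Omega$, whose block $\Omega_{ij}$ vanishes when $i\ne j$ and $ij\notin E$. The totals $Z_i=\sum_kY_{ik}$ form a vector $Z=JY$ with covariance matrix
$$\Gamma=F(\Omega)=J\Omega^{-1}J^T .$$
Write $\mathbf K=(K_1,\dots,K_p)$. Let $\mathcal M(\mathbf K)$ be the semialgebraic set of all such $\Gamma$, and $d(\mathbf K)$ its dimension, which is the maximal rank of the derivative of $F$. When all $K_i$ equal $K$, we write $K$ for $\mathbf K$.

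An invertible linear map at a node preserves the zero blocks of $\Omega$. Hence $\mathcal M(\mathbf K)$ is unchanged if each total is replaced by another nonzero linear summary, such as a single attribute. Since independent attributes can be added, $\mathcal M(\mathbf K)$ increases with $\mathbf K$.

### 3.2 The partition cost

Give the edge $ij$ the capacity $k_{ij}=\min(K_i,K_j)$, and let $k(A,B)$ be the total capacity between disjoint sets $A$ and $B$. The usual rank constraint is
$$\operatorname{rank}\Gamma_{A,V\setminus A}\le k(A,V\setminus A).\tag{1}$$
It holds because corresponding off-diagonal blocks of $\Omega$ and $\Omega^{-1}$ have equal rank. Define
$$c(A)=|A|+k(A,V\setminus A),\qquad \Phi(\mathbf K)=\min_{\mathcal P}\sum_{A\in\mathcal P}\binom{c(A)+1}{2},\tag{2}$$
where $\mathcal P$ runs over the partitions of $V$. The partition $\{V\}$ costs $\binom{p+1}2$. For bounded degree and equal $K_i$, the cost of the partition into single nodes is of the order of the number of parameters in $\Omega$.

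**Proposition 1.** *For every $G$ and $\mathbf K$, we have $d(\mathbf K)\le\Phi(\mathbf K)$.*

## 4 Large Network Properties

Throughout, $C$ denotes an absolute constant which may change from line to line. The first theorem shows that the bound of Proposition 1 is nearly attained.

**Theorem 1.** *For every $G$ and $\mathbf K$,*
$$\frac{\Phi(\mathbf K)}{C\Delta^4\ell^8}\le d(\mathbf K)\le\Phi(\mathbf K).$$

Now let every node have $K$ attributes, and define three thresholds.

- $K_{\rm cut}$ is the least $K$ with $\Phi(K)=\binom{p+1}2$. It is at most $p$.
- $K_{\rm dim}$ is the least $K$ with $d(K)=\binom{p+1}2$. Below it, the covariance of the totals satisfies a nontrivial polynomial equation.
- $K_{\rm all}$ is the least $K$ for which $\mathcal M(K)$ contains every positive definite matrix. From it onward, no Gaussian law of the totals can contradict $G$.

**Theorem 2.** *For every $G$,*

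(i) $K_{\rm cut}\le K_{\rm dim}\le K_{\rm all}\le C\Delta\ell^5K_{\rm cut}$;

(ii) $K_{\rm all}\le2(\Delta+1)K_{\rm dim}+2$.

By (ii), for bounded degree the inequality constraints disappear within a constant factor of the point where the equations do.

Let $e(A)$ be the number of edges leaving $A$, and let $\phi=\min\{e(A)/|A|:0<|A|\le p/2\}$ be the Cheeger constant. The constraints (1) are vacuous exactly when $K\ge1/\phi$.

**Theorem 3.** (i) *For every $G$,*
$$\max\Big\{\frac1{4\phi},\frac{\sqrt p}{3\Delta}\Big\}\le K_{\rm cut}\le\Big\lceil\sqrt{2p/\phi}\,\Big\rceil .$$
(ii) *If $G$ does not have the complete graph on $h$ nodes as a minor, then $K_{\rm cut}\le\lceil Ch^2\ell/\phi\rceil$. In particular, on planar graphs of bounded degree all three thresholds equal $1/\phi$ up to polylogarithmic factors.*

The derivative of $F$ has maximal rank on a dense set. Theorem 1 therefore remains true if $\Omega$ is confined to any nonempty open subset of the model, for example to well-conditioned matrices. The bounds on $K_{\rm all}$ use strong couplings and give no uniform control of the eigenvalues of $\Omega$. We do not know whether the logarithmic factors can be removed.

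## 5 Examples

### 5.1 Networks of a given isoperimetric dimension

Consider graphs of bounded degree with the following two properties for some $\nu\ge1$. First, $e(A)\gtrsim|A|^{1-1/\nu}$ whenever $0<|A|\le p/2$. Second, for each $1\le m\le p$, the nodes split into $O(p/m)$ sets, each of size $O(m)$ and with $O(m^{1-1/\nu})$ outgoing edges. Then
$$\Phi(K)\asymp p\,\min\{K^{\min(\nu,2)},\,p\}.$$
Indeed, a part larger than $p/2$ costs at least $p^2/8$, and any other part satisfies
$$c(A)^2\gtrsim|A|\big(|A|+K^2|A|^{1-2/\nu}\big)\ge|A|K^{\min(\nu,2)} .$$
For the upper bound, use $\{V\}$, the single nodes, or $m=K^\nu$.

Up to logarithmic factors, a path thus retains $pK$ of its $pK^2$ parameters when $K\le p$. A square lattice retains all of them when $K\le\sqrt p$.

### 5.2 Constraints which counting and cut ranks do not detect

Take a cubic expander on $n$ vertices and replace each edge by a path with $n$ interior nodes, so that $p\asymp n^2$.

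Given $A$, assume after complementing that the set $A_0$ of original vertices in $A$ has size at most $n/2$. Then $e(A)\gtrsim|A_0|$. Each path meeting $A$ either ends in $A_0$ or has an edge leaving $A$. Hence $|A|\le|A_0|+n(3|A_0|+e(A))$, and $1/\phi=O(\sqrt p)$.

So once $K$ exceeds a constant multiple of $\sqrt p$, the constraints (1) are vacuous and $\Omega$ has more than $p^2$ parameters. However, the partition into original vertices and path interiors gives $\Phi(K)=O(nK^2+n^3)$. Together with Theorem 3(i), this shows that $K_{\rm cut}\asymp p^{3/4}$. By Theorem 2, the totals remain restricted until $K$ is of order $p^{3/4}$, and become entirely free a polylogarithmic factor later.

### 5.3 The role of the degree

For a star, the part containing the center has $c(A)\ge p$, so $K_{\rm cut}=1$. The leaves are independent given the center, so the covariance of their totals is a diagonal matrix plus a matrix of rank at most $K$. Counting parameters gives $K_{\rm dim}\ge p/2-1$. The exponent of $\Delta$ in Theorem 2(i) therefore cannot be lowered.

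## 6 Application

The theorems concern large graphs, but Lemma 1 below has no constants and applies to $p=20$, $K=8$.

Arrange the 20 industries on a $4\times5$ lattice, and let $B_v$ be the union of the row and the column through $v$. These sets meet pairwise, and each node lies in exactly 8 of them. By Lemma 1, this regional network with 31 edges reproduces every positive definite covariance matrix of the national figures.

Even 20 edges suffice. Take a triangle whose corners carry 6, 6 and 5 leaves, and let $B_v$ consist of $v$ and its corner. A sparse regional network can thus be compatible with any national network whatever. We make no claim about the particular graph fitted in [10].

## 7 Proof of the theorems

Two subgraphs *touch* if they share a node or are joined by an edge.

In Lemmas 2 and 3, the capacities $k_{ij}$ are arbitrary nonnegative integers, and $c$ is defined from them by (2). For $U\subseteq S\subseteq V$ put
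$$b_S(U)=|U|+k(U,V\setminus S).$$
This is additive in $U$, and $b_S(S)=c(S)$. Call $S$ *linked* if
$$b_S(U)\le4\ell\,k(U,S\setminus U)\quad\text{for all }U\subseteq S\text{ with }|U|\le|S|/2 .$$
We give each set $S$ its own collection of $c(S)$ *ports*, of which $b_S(\{v\})$ are located at $v\in S$. For a partition $\mathcal P$ of $S$, the number of ports of its parts located in $U$ is
$$w(U)=\sum_{A\in\mathcal P}b_A(A\cap U).$$

We use four lemmas, which are proved in Appendix A.

**Lemma 1.** *Let $B_v$, $v\in V$, be connected subgraphs with $v\in B_v$, such that each node $i$ lies in at most $K_i$ of them. If $B_u$ and $B_v$ touch for $q$ unordered pairs of distinct nodes $u,v$, then $d(\mathbf K)\ge p+q$. If all pairs touch, then $\mathcal M(\mathbf K)$ contains every positive definite matrix.*

**Lemma 2.** *For every nonempty $S\subseteq V$ and real $m\ge1$, there is a partition of $S$ into linked sets of size at most $m$ such that*
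$$w(U)\le2b_S(U)+4k(U,S\setminus U)\quad\text{for all }U\subseteq S\text{ with }|U|\le m .$$

**Lemma 3.** *Let $R$ be linked, with $|R|\ge2$ and $N=c(R)$. Let $\Psi$ be the minimum of $\sum c(A)^2$ over partitions of $R$ into sets of size at most $|R|/2$. There are random connected subgraphs $H_\alpha$ of $G[R]$, one for each port $\alpha$ of $R$ and containing its location, such that*

(i) *every edge $f$ always lies in at most $C_0\ell^3k_f$ of them, where $C_0$ is an absolute constant;*

(ii) *for all ports $\alpha,\beta$, the subgraphs $H_\alpha$ and $H_\beta$ share a node with probability at least $(2+2\ell^2N^2/\Psi)^{-1}$.*

**Lemma 4.** *Let $G$ be as in Theorem 3(ii). For each ordered pair $u,v$, fix a distribution on paths from $u$ to $v$. Draw a path by first choosing $u,v$ independently and uniformly. Then two independent draws share a node with probability at least $1/(2h^4)$.*

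**Proof of Theorem 1.** The upper bound is Proposition 1. For the lower bound, put $T=2(C_0\ell^3+4)\Delta$ and work with the reduced capacities
$$k_{ij}=\lfloor\min(K_i,K_j)/T\rfloor .$$
Let $c$ and $\Phi'$ be given by (2) for these capacities.

Lemma 2 with $S=V$ and $m=p$ gives a partition $\mathcal P$ into linked sets with $w(U)\le2|U|+4k(U,V\setminus U)$ for all $U$. Form a flow network in which node $v$ has supply $w(\{v\})$, edge $f$ has capacity $4k_f$, and each node can absorb two units. The cut with source side $U$ has capacity
$$w(V\setminus U)+4k(U,V\setminus U)+2|U|\ge w(V).$$
By the integral max-flow min-cut theorem, each port of each $R\in\mathcal P$ can be joined by a path to a node, called its owner. No node owns more than two ports, and edge $f$ lies on at most $4k_f$ of the paths.

For each $R\in\mathcal P$ with $|R|\ge2$, choose an outcome in Lemma 3 for which the number of ordered pairs $(\alpha,\beta)$ with intersecting subgraphs is at least
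$$\frac{N^2}{2+2\ell^2N^2/\Psi}\ge\frac{\min(N^2,\Psi)}{4\ell^2}.$$
If $|R|=1$, take $H_\alpha=R$, which gives $c(R)^2$ pairs. Each number $\min(N^2,\Psi)$ equals $\sum c(A)^2$ for some partition of $R$, and $c(A)^2\ge\binom{c(A)+1}2$. Altogether we obtain at least $\Phi'/(4\ell^2)$ ordered pairs.

Let $B_v$ consist of $v$, the paths to the ports it owns, and the subgraphs $H_\alpha$ of those ports. If $i\in B_v$ and $i\ne v$, then $B_v$ contains an edge at $i$. The number of subgraphs $B_v$ containing $i$ is therefore at most
$$1+(C_0\ell^3+4)\Delta K_i/T<1+K_i,$$
and so at most $K_i$. An ordered pair of nodes owns at most four ordered pairs of ports. In the notation of Lemma 1, this gives $p+2q\ge\Phi'/(16\ell^2)$, and hence $d(\mathbf K)\ge\Phi'/(32\ell^2)$.

Finally, $\min(K_i,K_j)\le T(k_{ij}+1)$, and at most $\Delta|A|$ edges leave $A$. Thus the original value of $c(A)$ is at most $2T\Delta$ times the reduced one. It follows that $\Phi(\mathbf K)\le4T^2\Delta^2\Phi'$, which completes the proof. $\square$

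**Proof of Theorem 2.** (i) The first inequality follows from Proposition 1, and the second is immediate.

Let $K=K_{\rm cut}$. For a set $U$ with $0<a=|U|\le p/2$, put $t=Ke(U)$. The partition $\{U,V\setminus U\}$ costs at least $\binom{p+1}2$, which simplifies to
$$t(t+p+1)\ge a(p-a)\ge ap/2 .$$
If $t<a/4$, then $t+p+1\le2p$ and this inequality fails. Therefore
$$|U|\le4Ke(U)\quad\text{whenever }|U|\le p/2.\tag{3}$$

Now give every edge the capacity $\lceil\ell\rceil K$. By (3), $V$ is linked. It has one port at each node. For $|A|\le p/2$, the new capacities satisfy
$$c(A)\ge\ell Ke(A)\ge\ell\,(|A|+Ke(A))/5 .$$
Hence $\Psi\ge\ell^2\Phi(K)/25\ge\ell^2p^2/50$. By Lemma 3 with $R=V$, any two of the subgraphs $H_v$ intersect with probability at least $1/102$.

Repeat the construction independently $r=\lceil205\ln p\rceil$ times, and let $B_v$ be the union of the $r$ copies of $H_v$. Since $p^2e^{-r/102}<1$, there is an outcome in which all pairs intersect. Each node lies in at most $1+rC_0\ell^3\Delta\lceil\ell\rceil K\le C\Delta\ell^5K$ of the $B_v$. Lemma 1 gives the last inequality.

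(ii) We write a square root of the target as a difference of two points of the model, as in the argument of Blekherman & Teitler [4] for maximal ranks.

Let $K=K_{\rm dim}$. The derivative of $F$ is onto at some $\Omega^0$, so $F$ has a smooth right inverse $\sigma$ on a ball around $F(\Omega^0)$. Fix a positive definite $\Gamma$. For a large $t$ and all symmetric $L$ near $\Gamma^{1/2}$, the matrix $\Omega^L=\sigma(F(\Omega^0)+L/t)$ is defined.

At node $i$, place scalars $\xi_i,z_i$, vectors $x_i,x_i'\in\mathbb R^K$, and vectors $x_{j\to i},x'_{j\to i}\in\mathbb R^K$ for each neighbor $j$. This makes at most $2(\Delta+1)K+2$ variables. Let the $\xi_i$ be independent standard normal, and impose
$$x_{j\to i}\doteq x_j,\qquad \Omega^L_{ii}x_i+\sum_{j\sim i}\Omega^L_{ij}x_{j\to i}\doteq\xi_i\mathbf 1,\qquad z_i\doteq t\,\mathbf 1^T(x_i-x'_i).$$
Impose the first two equations on $x'$ as well, with $\Omega^0$ in place of $\Omega^L$. Here $\doteq$ means equality up to an independent $\mathrm N(0,\varepsilon^2)$ error in each coordinate.

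This linear system is invertible, because $\Omega^L$ and $\Omega^0$ are. Each equation involves one node or two adjacent nodes. For $\varepsilon>0$, the solution is therefore a nondegenerate normal vector whose precision matrix respects $G$.

Without the errors, $z=t(F(\Omega^L)-F(\Omega^0))\xi=L\xi$. Thus $\operatorname{cov}(z)=L^2+\varepsilon^2M(L)$ with $M$ smooth. The map $L\mapsto L^2$ has an invertible derivative at $\Gamma^{1/2}$. By the implicit function theorem, for small $\varepsilon>0$ some $L$ gives $\operatorname{cov}(z)=\Gamma$. $\square$

**Proof of Theorem 3.** The bound $K_{\rm cut}\ge1/(4\phi)$ is (3). The partition into single nodes gives $(1+K_{\rm cut}\Delta)(2+K_{\rm cut}\Delta)\ge p+1$, so $3\Delta K_{\rm cut}\ge\sqrt p$.

Let $K$ be either of the claimed upper bounds. Then $K\phi\ge1$, where for (i) we use $\phi\ge2/p$. A part with $|A|>p/2$ consequently has $c(A)\ge|A|+K\phi(p-|A|)\ge p$. It remains to prove that $K^2\sum_Ae(A)^2\ge2p^2$ for every partition into sets of size at most $p/2$.

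For (i), this follows from $e(A)^2\ge e(A)\ge\phi|A|$.

For (ii), apply Lemma 5(i) of Appendix B with unit capacities, demands $1/p$ and $\gamma=1/\phi$. We get a random path with independent uniform endpoints which uses any given edge with probability at most $C\ell/(\phi p)$. To meet $A$, the path must start in $A$ or use an edge leaving $A$. Since $|A|\le e(A)/\phi$, it meets $A$ with probability at most $C\ell e(A)/(\phi p)$. Two paths which share a node meet a common part, so Lemma 4 yields
$$\frac1{2h^4}\le\Big(\frac{C\ell}{\phi p}\Big)^2\sum_Ae(A)^2 .$$
This gives the required inequality. $\square$

It remains to establish the upper bound on the dimension.

**Proof of Proposition 1.** Put $X=\Omega^{-1}J^T$, with row blocks $X_i$ of size $K_i\times p$. The derivative of $F$ in the direction $H$ is $-X^THX$.

Fix a partition. For each part $A$, let $\mathcal R_A\subseteq\mathbb R^p$ be spanned by the unit vectors indexed by $A$ and by the following vectors for every edge $ij$ with $i\in A$, $j\notin A$:

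- the rows of $X_j$, if $K_j\le K_i$;
- the rows of $\Omega_{ij}X_j$, if $K_j>K_i$.

Then $\dim\mathcal R_A\le c(A)$, and in both cases $\mathcal R_A$ contains the rows of $\Omega_{ij}X_j$. We have
$$\Omega_{AA}X_A=(J^T)_A-\Omega_{A,V\setminus A}X_{V\setminus A},$$
and $\Omega_{AA}$ is invertible. So $\mathcal R_A$ also contains the rows of $X_i$ for every $i\in A$.

Consider a free block $H_{ij}$, labeled so that $K_j\le K_i$, with $i=j$ allowed. Let $A$ be the part containing $i$. The rows of both $X_i$ and $X_j$ lie in $\mathcal R_A$. Hence $X_i^TH_{ij}X_j$ plus its transpose is a symmetric matrix with row space in $\mathcal R_A$. Such matrices form a space of dimension at most $\binom{c(A)+1}2$. Summing over the parts bounds the rank of the derivative. $\square$

## Appendix A. Proof of the lemmas

**Proof of Lemma 1.** We spread a variable over a connected subgraph by strong couplings, as in the minor embedding of Ising models (Choi [6]), and then correct the resulting error exactly.

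For each $i\in B_v$, place a variable $x_{v,i}$ at node $i$. Put $z_v=x_{v,v}$, and let $y$ collect the differences $x_{v,i}-z_v$, $i\ne v$. Because each $B_v$ is connected,
$$\sum_v\sum_{ij\in E(B_v)}(x_{v,i}-x_{v,j})^2=y^TDy$$
with $D$ positive definite.

Let $\mathcal L$ be the space of symmetric matrices supported on the diagonal and the touching pairs, and let $\Pi$ be the coordinate projection onto $\mathcal L$. For each touching pair $\{u,v\}$, choose equal or adjacent nodes $i\in B_u$ and $j\in B_v$. For $\theta\in\mathcal L$, summing over the touching pairs, write
$$\sum_v\theta_{vv}z_v^2+2\sum_{\{u,v\}}\theta_{uv}x_{u,i}x_{v,j}=z^T\theta z+2y^TP_\theta z+y^TQ_\theta y .$$
Here $P_\theta$ and $Q_\theta$ are linear in $\theta$.

Add $\varepsilon^{-1}y^TDy$ to this quadratic form. In the variables $x$, the sum respects $G$. Its $y$-block is $\varepsilon^{-1}D+Q_\theta$, and the Schur complement of that block is
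$$S(\theta,\varepsilon)=\theta-\varepsilon P_\theta^T(D+\varepsilon Q_\theta)^{-1}P_\theta .$$

Fix a positive definite $\Theta\in\mathcal L$. The map $\Pi S$ is smooth near $(\Theta,0)$ and is the identity in $\theta$ at $\varepsilon=0$. The implicit function theorem gives $\theta(\varepsilon)\to\Theta$ with $\Pi S(\theta(\varepsilon),\varepsilon)=\Theta$.

For small $\varepsilon>0$, both the $y$-block and $S$ are positive definite. The form then defines a normal law on $G$, with at most $K_i$ variables at node $i$, under which $z$ has precision matrix $S$. By Section 3.1, $S^{-1}\in\mathcal M(\mathbf K)$.

Thus the image of $\mathcal M(\mathbf K)$ under $\Gamma\mapsto\Pi(\Gamma^{-1})$ contains every positive definite element of $\mathcal L$. Since $\dim\mathcal L=p+q$, the first claim follows. If all pairs touch, then $\Pi$ is the identity, which gives the second. $\square$

**Proof of Lemma 2.** The statement is a version of the decomposition step of Räcke [18] and Bienkowski et al. [2]. We prove it by minimizing a potential.

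Let $g(A)=1+\ell^{-1}\log_2|A|\in[1,2]$ and $\psi(A)=c(A)g(A)$, with $\psi(\emptyset)=0$. Among the partitions of $S$ into sets of size at most $m$, take $\mathcal P$ minimizing $\sum\psi(A)$.

Let $A\in\mathcal P$ and $U\subset A$ with $0<|U|\le|A|/2$, and put $t=k(U,A\setminus U)$. Then $c(U)=b_A(U)+t$, $c(A\setminus U)=b_A(A\setminus U)+t$ and $g(U)\le g(A)-1/\ell$. By minimality,
$$\psi(A)\le\psi(U)+\psi(A\setminus U)\le\psi(A)-b_A(U)/\ell+4t .$$
So $A$ is linked.

Next let $U\subseteq S$ with $|U|\le m$. Compare $\mathcal P$ with the partition formed by $U$ and the sets $A\setminus U$. We have
$$c(A\setminus U)=c(A)-b_A(A\cap U)+k(A\cap U,A\setminus U),$$
and hence
$$\psi(A\setminus U)\le\psi(A)-b_A(A\cap U)+2k(A\cap U,A\setminus U).$$
Also $\psi(U)\le2b_S(U)+2k(U,S\setminus U)$. Summing and using minimality gives $0\le-w(U)+2b_S(U)+4k(U,S\setminus U)$. $\square$

**Proof of Lemma 3.** *Step 1: the hierarchy.* Starting from $R$, split each set $S$ with $|S|\ge2$ by Lemma 2 with $m=|S|/2$. This produces a tree of linked sets, called clusters, whose leaves are the single nodes. Sizes at least halve at each step. So each node lies in at most $\ell$ clusters other than $R$, and in at most $\ell$ clusters which are split. For a split cluster $S$ and $U\subseteq S$ with $|U|\le|S|/2$, we have
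$$b_S(U)\le w(U)\le(8\ell+4)\,k(U,S\setminus U).\tag{4}$$

*Step 2: the genealogy.* Every port of every cluster other than $R$ independently chooses a parent, uniformly among the ports of the parent cluster. This is a Wright–Fisher genealogy on the tree of clusters.

For a split cluster $S$, arrange each port of $S$ and its children in a chain which starts at that port. Request a path in $G[S]$ between the locations of any two consecutive members of a chain. By (4), at most $2w(U)+b_S(U)\le36\ell\,k(U,S\setminus U)$ requests leave a set $U$ with $|U|\le|S|/2$. By Lemma 5(ii), all requests can be met while using each edge $f$ at most $C\ell^2k_f$ times. Over all clusters, $f$ is used at most $C\ell^3k_f$ times.

For a port $\alpha$ of $R$, take its location together with the paths of the chains started by $\alpha$ and by its descendants. This is a connected subgraph containing the locations of all descendants of $\alpha$. Run the genealogy twice, independently, and let $H_\alpha$ be the union of the two subgraphs. Each path serves only one $\alpha$, so (i) holds.

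*Step 3: a measure on the nodes.* In the tree of clusters, give the edge above $S\ne R$ the capacity $c(S)^2$. A minimal cut between the root and the leaves is a partition of $R$ into clusters of size at most $|R|/2$, so its capacity is at least $\Psi$. Normalizing a flow of value $\Psi$, we obtain a probability measure $\mu$ on $R$ with
$$\mu(S)\le c(S)^2/\Psi\quad\text{for every cluster }S\ne R.\tag{5}$$

*Step 4: the second moment.* Let $\pi_v$ be the fraction of the ports of $\{v\}$ which descend from $\alpha$ in the first run. Let $\pi'_v$ be the fraction which descend from $\beta$ in the second run. Put
$$W=\sum_v\mu(v)\pi_v\pi'_v .$$
If $W>0$, then $H_\alpha$ and $H_\beta$ share a node. By symmetry and independence, $\mathrm EW=N^{-2}$.

Choose ports of $\{u\}$ and $\{v\}$ independently and uniformly, and follow their lines of ancestors. The lines can merge only in a cluster $S$ containing both $u$ and $v$, and they first merge there with probability at most $1/c(S)$. They therefore merge below $R$ with probability at most
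$$\chi_{uv}=\sum_{S\ne R:\ u,v\in S}\frac1{c(S)} .$$
Given such a merger, both lines reach $\alpha$ with probability $1/N$. Otherwise they do so with probability $1/N^2$. Thus $\mathrm E(\pi_u\pi_v)\le N^{-2}+\chi_{uv}/N$, and the same holds for $\pi'$.

By the Cauchy–Schwarz inequality and (5),
$$\sum_{u,v}\mu(u)\mu(v)\chi_{uv}^2\le\ell\sum_{S\ne R}\frac{\mu(S)^2}{c(S)^2}\le\frac\ell\Psi\sum_{S\ne R}\mu(S)\le\frac{\ell^2}\Psi .$$
Since the two runs are independent,
$$\mathrm EW^2\le\sum_{u,v}\mu(u)\mu(v)\Big(\frac1{N^2}+\frac{\chi_{uv}}N\Big)^2\le\frac2{N^4}+\frac{2\ell^2}{N^2\Psi}.$$
Now (ii) follows from $\mathrm P(W>0)\ge(\mathrm EW)^2/\mathrm EW^2$. $\square$

**Proof of Lemma 4.** The idea is that of Biswal et al. [3, Lemma 3.2]. Subdivide every edge of the complete graph on $h$ vertices twice. Map the vertices of the resulting graph to independent uniform nodes of $G$, and then its edges to independently drawn paths. Two edges with no common end receive independent copies of the random path, and there are at most $2h^4$ such pairs of edges. It suffices to show that some such pair always receives intersecting paths.

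Suppose that none does. For an original vertex $i$, let $A_i$ be the union of the paths of the edges at $i$. The sets $A_i$ are connected and pairwise disjoint. The path of the middle edge between $i$ and $j$ joins $A_i$ to $A_j$. It avoids the other sets $A_r$ and the other middle paths. This gives a complete minor on $h$ nodes, a contradiction. $\square$

## Appendix B. Auxiliary results

**Lemma 5.** *Consider a graph on at most $p$ nodes with capacities $k_f\ge0$, and demands $a_{uv}\ge0$ on unordered pairs of nodes. Suppose that the demand across every cut is at most $\gamma$ times the capacity of the cut.*

(i) *There are random paths $P_{uv}$ joining the pairs with $a_{uv}>0$ such that $\sum a_{uv}\mathrm P(f\in P_{uv})\le C\gamma\ell k_f$ for every edge $f$.*

(ii) *If the demands and capacities are integers and $\gamma\ge1$, then each pair $u,v$ can be joined by $a_{uv}$ paths so that every edge $f$ is used at most $C\gamma\ell k_f$ times in total.*

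**Proof.** Part (i) is the approximate max-flow min-cut theorem of Linial et al. [17] and Aumann & Rabani [1], which extends that of Leighton & Rao [16].

Part (ii) follows by randomized rounding (Raghavan & Thompson [19]). Draw all paths independently from the distributions in (i). The load $X_f$ of an edge satisfies $\mathrm P(X_f\ge t)\le2^{-t}$ for $t\ge6\,\mathrm EX_f$. There are fewer than $2^{2\ell}$ edges, so with positive probability $X_f<6\,\mathrm EX_f+2\ell$ for all $f$. This is the required bound when $k_f\ge1$. Edges with $k_f=0$ are never used. $\square$
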